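# The Sharp Learning Rate Threshold for Convergence of Generalized Fuzzy CMAC to the Least Square Error under Arbitrary Reordering of the Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized fuzzy CMAC with fixed membership functions is trained on $N$ samples whose activation matrix has rank $d$. Each cycle presents every sample once, and the order may change arbitrarily between cycles. For a constant normalized learning rate $0<\alpha<2$, we prove that the upper limit of the error at the ends of cycles is at most $(1+\Lambda^2)^d$ times the least square error, where $\Lambda=2\alpha N/(2-\alpha)$. No condition number enters. For $2\le d\le N$, the worst ratio over all networks, data and orders tends to 1 if and only if $\alpha N\sqrt d\to0$. If $d\to\infty$, $d/N\to0$ and $\alpha N\to0$, its logarithm is asymptotic to $\alpha^2N^2d/(4\pi^2)$. A bound for finitely many cycles and variable learning rates is also given.

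**Key words:** fuzzy CMAC, learning convergence, least square error, Kaczmarz method, reshuffling.

The CMAC of Albus [1] stores a function in weights attached to overlapping receptive fields, and corrects the active weights whenever a sample is presented. In a fuzzy CMAC the fields are graded by membership functions. Wang, Baldwin and Martin [2] introduced a family of such networks, the generalized fuzzy CMAC. Their main result (Theorem 10) says that learning reaches the least square error when first the number of cycles tends to infinity and then the learning rate tends to zero. Their proof uses the same order in every cycle, needs an invertible normal matrix, and does not say how small the rate must be.

The learning rule is also known as the relaxed Kaczmarz method and as the incremental gradient method. The closest earlier results are as follows.

(1) For a fixed order, Censor, Eggermont and Gordon [3] obtained the double limit without a rank assumption. Luo [4] treated decreasing rates, and Yao and Zhang [5] studied cyclic learning of the ordinary CMAC. These results concern one training set at a time.

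(2) For an arbitrary order of projections, Meshulam [6] proved that the weights stay bounded, with a bound depending on the data. The quantitative bounds for strongly convex problems, as in Mishchenko, Khaled and Richtárik [7], leave a limiting error proportional to the condition number.

(3) Liu and Zhou [8] and Cai and Diakonikolas [9] bound the error of the last iterate for general smooth convex losses without a condition number. Their bounds contain a logarithm or a power of the number of cycles, so they give no limit for a fixed rate.

(4) Swartworth et al. [10] and Yu and Diakonikolas [11] give bounds without a condition number that tend to zero. They assume a fixed order and data that can be fitted exactly.

Overlapping receptive fields can make the condition number arbitrarily large, and a controller may not be able to choose the order of its samples. We therefore ask which learning rates keep the error near the least square error for every training set, every sequence of orders, and unlimited training time.

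This paper answers the question. With the notation of the abstract, the limiting error is at most $(1+\Lambda^2)^d$ times the least square error. For $2\le d\le N$, the logarithm of this factor is sharp up to an absolute constant throughout $0<\alpha<2$. The threshold is thus $\alpha=o(1/(N\sqrt d))$. When $1\ll d\ll N$, we also find the exact limit at the threshold. To our knowledge, no earlier bound for changing orders is uniform in both the conditioning and the training time. The main result is Theorem 9.

## 1 Generalized Fuzzy CMAC and Learning with Changing Orders

Let $b_i\ge0$ be the generalized fuzzy basis functions, and let $a_s$ be the 0–1 selection vector of the sample $(x_s,Y_s)$, $1\le s\le N$. The output for this sample is $w_s^Tv$, where $v$ is the weight vector and

$$w_{s,i}=a_{s,i}b_i(x_s)\Big/\sum_l a_{s,l}b_l(x_s).$$

Thus $w_s$ is a probability vector. Conversely, any probability vectors can occur: take one input variable, select all cells, and let the membership functions interpolate the prescribed values.

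When sample $s$ is presented, the learning rule of [2] is

$$v\leftarrow v+\eta\,(Y_s-w_s^Tv)\,w_s. \tag{1}$$

The rate $\eta$ is written $\alpha/M$ in [2]. We reserve $\alpha$ for a bound on the *normalized rate* $\eta\max_s|w_s|^2$. Vector norms are Euclidean and matrix norms are spectral. The letters $c,C$ denote positive absolute constants.

**Definition 1.** A *cycle* applies (1) once to each sample, in some order and with one rate. The orders of different cycles are arbitrary. We write $v_k$ for the weights after $k$ cycles. Let $A$ have rows $w_s^T$, and put

$$r_k=Y-Av_k,\qquad E(v)=\tfrac12|Y-Av|^2,\qquad E^*=\min E.$$

Let $v^*$ be the minimizer nearest to $v_0$, and put $r^*=Y-Av^*$ and $R=|v_0-v^*|$.

**Definition 2.** Let $\lambda_1\ge\dots\ge\lambda_d$ be the positive eigenvalues of $G=AA^T$. Let $m$ be the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain one of them. Choose bounds

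$$\omega\ge\max_s|w_s|^2,\qquad \beta\ge\big\|(|G_{st}|)_{s,t}\big\|.$$

For $0<\eta<2/\omega$, put

$$\gamma=\frac1\eta-\frac\omega2,\qquad \sigma=\frac\beta\gamma,\qquad h=\Big(\frac1\eta+\frac{\beta^2}\gamma\Big)^{-1}.$$

**Remark 1.** We have $m\le\min\{d,\,2+\log_2(\lambda_1/\lambda_d)\}$ and $h\le1/(2\beta)$. The choice $\beta=N\omega$ is always allowed. For a fuzzy CMAC, $A$ is nonnegative with row sums 1. Hence $\beta$ may also be taken to be the largest load of a cell, $\max_i\sum_sw_{s,i}$, which is smaller when the samples are spread over many local fields. Theorems 1–4 hold for arbitrary real vectors $w_s$.

**Definition 3.** For $0<\alpha<2$, let $\rho(N,d,\alpha)$ be the supremum of

$$\limsup_{k\to\infty}E(v_k)/E^*.$$

The supremum is over all generalized fuzzy CMACs and training sets with at most $N$ samples, rank at most $d$ and $E^*>0$, all constant rates with $\eta\max_s|w_s|^2\le\alpha$, all initial weights, and all sequences of orders. Put $\Lambda=2\alpha N/(2-\alpha)$.

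**Remark 2.** The function $\rho$ is nondecreasing in each argument. Replacing $(w_s,Y_s,\eta)$ by $(w_s/b,Y_s/b,b^2\eta)$ changes neither the weights nor the ratio. In upper estimates of $\rho$ we may therefore take $\eta=\alpha$, $\omega=1$, $\beta=N$ and $\sigma=\Lambda$.

We first record the standard triangular form of a cycle; see, for example, [11].

**Theorem 1.** *Let a cycle with $0<\eta<2/\omega$ take the residual $r$ to $r'$, and let $\delta_sw_s$ be the correction made at sample $s$. Put $L_{st}=G_{st}$ if $t$ precedes $s$, and $L_{st}=0$ otherwise. Let $D$ be the diagonal part of $G$, and put $K=(L-L^T-D)/2$ and $\bar r=(r+r')/2$. Then*

$$r=\frac\delta\eta+L\delta,\qquad r'=r-G\delta=\frac\delta\eta-(D+L^T)\delta,\qquad \bar r=\frac\delta\eta+K\delta. \tag{2}$$

*Moreover, $\langle r,\delta\rangle\ge\langle\bar r,\delta\rangle\ge\gamma|\delta|^2$, and the norms of $G$, $D+L^T$ and $2K$ are at most $\beta$.*

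*Proof.* By (1), $\delta=\eta(r-L\delta)$, and the cycle adds $A^T\delta$ to the weights. Since $G=L+D+L^T$, this gives (2). The inequalities follow because $G$ is positive semidefinite, $L-L^T$ is skew, and $D\preceq\omega I$. The entries of the three matrices are bounded in absolute value by $|G_{st}|$. ∎

## 2 Conditions of Learning Convergence under Arbitrary Orders

In this section we bound the components of the residual one at a time, starting from the smallest eigenvalue. Fix orthonormal eigenvectors of $G$, let $P_j$ project onto those belonging to $\lambda_1,\dots,\lambda_j$, and put $P_0=0$. Define

$$V_j(r)=r^TG^+P_jr,$$

where $G^+$ is the pseudoinverse. The next theorem shows that $V_j$ is driven only by the components outside the range of $P_j$. Its first step is a version of the usual energy inequality for the LMS rule [12].

**Theorem 2.** *For every cycle with $0<\eta<2/\omega$ and every $1\le j\le d$,*

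$$\lambda_jV_j(r')\le|P_jr'|^2\le\frac{V_j(r)-V_j(r')}h+\sigma^2|(I-P_j)\bar r|^2. \tag{3}$$

*Proof.* The first inequality is immediate. Put $x=(I-P_j)\bar r$ and $\Delta=V_j(r)-V_j(r')$. Since $r-r'=G\delta$,

$$\Delta=2\langle P_j\bar r,\delta\rangle\ge2\gamma|\delta|^2-2|x||\delta|\ge\gamma|\delta|^2-|x|^2/\gamma.$$

On the other hand, $P_jG$ is positive semidefinite, so (2) gives

$$\Delta\ge2\langle P_jr',\delta\rangle=2\eta\langle P_jr',\,r'+(D+L^T)\delta\rangle\ge\eta|P_jr'|^2-\eta\beta^2|\delta|^2.$$

Hence $|P_jr'|^2\le\Delta/\eta+\beta^2(\Delta/\gamma+|x|^2/\gamma^2)$, which is (3). ∎

**Theorem 3.** *For a constant rate $0<\eta<2/\omega$, any initial weights and any sequence of orders,*

$$\limsup_{k\to\infty}E(v_k)\le\min\{(1+\sigma^2)^d,\ (1+2\sigma^2)^m\}\,E^*.$$

*Proof.* Put $T_j=\limsup_k|(I-P_j)r_k|^2$. Then $T_d=2E^*$ and $T_0=2\limsup_k E(v_k)$. By (3),

$$(1+h\lambda_j)V_j(r_{k+1})\le V_j(r_k)+h\sigma^2\big|(I-P_j)(r_k+r_{k+1})/2\big|^2.$$

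Thus $\limsup_k\lambda_jV_j(r_k)\le\sigma^2T_j$. For $i<j$ we have $|(P_j-P_i)r|^2\le\lambda_{i+1}V_j(r)$. Therefore

$$T_i\le\big(1+\sigma^2\lambda_{i+1}/\lambda_j\big)T_j. \tag{4}$$

Taking $i=j-1$ for $j=d,\dots,1$ gives the first bound. Applying (4) once to each dyadic group of eigenvalues gives the second. ∎

**Remark 3.** One application of (4), with $i=0$ and $j=d$, gives the familiar type of bound $1+\sigma^2\lambda_1/\lambda_d$. When $m\sigma^2\le1$, Theorem 3 replaces the condition number in this bound by $Cm$.

**Remark 4.** Any weight vector $v$ inside a cycle starting at $v_k$ satisfies $|A(v-v_k)|\le\beta|\delta|\le\sigma|r_k|$. Hence $E(v)\le(1+\sigma)^2E(v_k)$, and convergence to the least square error as $\sigma\to0$ holds for these vectors too.

Now let cycle $k=0,1,\dots$ have its own rate $\eta_k$, with corresponding numbers $\sigma_k$ and $h_k$. Put

$$\bar\sigma=\sup_k\sigma_k,\qquad \tau_k=\sum_{l<k}h_l,\qquad \hat\sigma_k^2=\max_{0\le i<k}\frac{\sum_{l=i}^{k-1}h_l\sigma_l^2}{\sum_{l=i}^{k-1}h_l}.$$

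Note that $\eta_k/(1+\bar\sigma^2)\le h_k\le\eta_k$.

**Theorem 4.** *Suppose that $\eta_k>0$ and $\sup_k\eta_k<2/\omega$. For every sequence of orders and every $k\ge1$,*

$$E(v_k)-E^*\le(1+8\bar\sigma^2)^m\Big(\frac{16R^2}{\tau_k}+4m\hat\sigma_k^2E^*\Big). \tag{5}$$

*If also $\eta_k\to0$ and $\sum\eta_k=\infty$, then $v_k\to v^*$. In that case $E(v_k)-E^*\to0$ uniformly over all orders and all training sets with the given $\omega$ and with bounded $N$, $R$ and $E^*$.*

*Proof.* Let $[\mu_j,2\mu_j)$, with $\mu_1>\dots>\mu_m$, be the occupied dyadic intervals. Let $z_j(k)$ be the squared norm of the component of $r_k$ in the $j$th group of eigenvectors. Put $Z_j=z_j+\dots+z_m$ and $Z_{m+1}=0$. Let $y_j(k)=\mu_jV_i(r_k)$, where $i$ is the last index of group $j$. Then $z_j\le2y_j$, and (3) gives

$$(1+h_k\mu_j)y_j(k+1)\le y_j(k)+h_k\mu_j\sigma_k^2\Big(|r^*|^2+\max\{Z_{j+1}(k),Z_{j+1}(k+1)\}\Big). \tag{6}$$

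Once the rates and orders are fixed, $r_k$ is linear in $r_0=r^*+A(v^*-v_0)$. We treat the two summands separately. The excess error $\frac12|r_k-r^*|^2$ is at most the sum of the two resulting values of $Z_1(k)$.

*(a) The initial residual is $r^*$.* Here $y_j(0)=0$. Put $B_j=\sup_k(|r^*|^2+Z_j(k))$. Iterating (6) gives

$$y_j(k)\le B_{j+1}\sum_{l<k}q_lh_l\sigma_l^2,\qquad q_l=\mu_j\prod_{i=l}^{k-1}(1+h_i\mu_j)^{-1}.$$

The numbers $q_l$ increase with $l$, and $\sum_{l<k} q_lh_l\le1$. Summation by parts gives $y_j(k)\le\hat\sigma_k^2B_{j+1}$. Hence $B_j\le(1+2\bar\sigma^2)B_{j+1}$. Since $B_{m+1}=2E^*$,

$$Z_1(k)\le4m\hat\sigma_k^2(1+2\bar\sigma^2)^mE^*.$$

*(b) The initial residual is $A(v^*-v_0)$.* Now (6) holds without the term $|r^*|^2$, and $y_j(0)\le\mu_jR^2$. Put

$$f_j(k)=(\tau_k+2/\mu_j)^{-1},\qquad C_j=16(1+8\bar\sigma^2)^{m-j}\quad(j\le m),\qquad C_{m+1}=0.$$

We prove $Z_j(k)\le C_jR^2f_j(k)$ by downward induction on $j$. The function $f_j(k)$ decreases in both $j$ and $k$. With $x=h_k\mu_j\le1/2$, we have $f_j(k)\le(1+x/2)f_j(k+1)$. It follows that

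$$(4+x)f_j(k)\le4(1+x)f_j(k+1).$$

Also $1+x\ge e^{x/2}$. Thus (6) and the bound for $Z_{j+1}$ give, by induction on $k$,

$$y_j(k)\le\mu_jR^2e^{-\mu_j\tau_k/2}+4\bar\sigma^2C_{j+1}R^2f_j(k).$$

The same inequality holds for the later groups. Since the $\mu_i$ are distinct powers of two,

$$\sum_{i\ge j}2\mu_ie^{-\mu_i\tau_k/2}\le4\int_0^{\mu_j}e^{-u\tau_k/2}\,du\le16f_j(k).$$

Finally, $16+8\bar\sigma^2\sum_{i>j}C_i=C_j$. This completes the induction and proves (5).

If $\eta_k\to0$ and $\sum\eta_k=\infty$, then $\tau_k\to\infty$ and $\hat\sigma_k\to0$. Uniformity follows from $m\le N$ and the choice $\beta=N\omega$. The vector $v_k-v^*$ lies in the row space of $A$, so it also tends to zero. ∎

For small rates, the constant in Theorem 3 can be sharpened. We use the isoperimetric inequality in the following form, which follows from Wirtinger's inequality as in Hurwitz's classical proof. A closed polygon $(X,X')$ of length $\ell$ in $\mathbb R^n\times\mathbb R^n$ satisfies

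$$\Big|\frac12\oint(X\cdot dX'-X'\cdot dX)\Big|\le\frac{\ell^2}{4\pi}. \tag{7}$$

**Theorem 5.** *Let $\varepsilon>0$ be sufficiently small. If $N\ge1/\varepsilon$ and $\Lambda\le\varepsilon^2$, then*

$$\ln\rho(N,d,\alpha)\le(1+C\varepsilon)\frac{d\Lambda^2}{4\pi^2}+\frac{\Lambda^2}{\varepsilon^2}.$$

*Proof.* Normalize as in Remark 2. Call an eigenvalue *large* if it exceeds $\varepsilon^2N$. Since $\operatorname{tr}G\le N$, there are at most $\varepsilon^{-2}$ large eigenvalues.

Let $u,u'$ be unit vectors orthogonal to the eigenvectors of the large eigenvalues. Form the polygon with edges $(u_sw_s,u'_sw_s)$ in the order of presentation, and close it by a chord. The edges have total length at most $\sqrt{2N}$. The chord has length $(u^TGu+u'^TGu')^{1/2}\le\varepsilon\sqrt{2N}$. The left side of (7) equals $\frac12|u^T(L-L^T)u'|$. Therefore

$$|\langle u,\alpha Ku'\rangle|\le\sigma_0:=\frac{\alpha N(1+\varepsilon)^2}{2\pi}+\frac\alpha2\le(1+C\varepsilon)\frac\Lambda{2\pi}. \tag{8}$$

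Let $J$ be the number of large eigenvalues, and fix $j>J$. Put

$$\Theta=\varepsilon P_J+(P_j-P_J),\qquad V(r)=r^TG^+\Theta r.$$

For one cycle write $\bar r=f+g+x$, where $f=P_J\bar r$, $g=(P_j-P_J)\bar r$ and $x=(I-P_j)\bar r$. Put $q=\varepsilon|f|^2+|g|^2$.

Since $\|\alpha K\|\le\Lambda/2$, Eq. (2) gives $\delta/\alpha=\bar r-\alpha K\bar r+e$ with $|e|\le\Lambda^2|\bar r|$. We have $\langle\Theta\bar r,\bar r\rangle=q$ and $\Lambda(|f|+|g|)^2\le2\varepsilon q$. Using (8) for the pair $g,x$, we obtain

$$|\langle\Theta\bar r,\alpha K(f+g)\rangle|\le2\varepsilon q,$$

$$|\langle\Theta\bar r,\alpha Kx\rangle|\le\varepsilon\Lambda|f||x|+\sigma_0|g||x|\le\tfrac12q+\tfrac12(\sigma_0^2+\varepsilon\Lambda^2)|x|^2,$$

$$|\langle\Theta\bar r,e\rangle|\le4\varepsilon q+\varepsilon\Lambda^2|x|^2.$$

Consequently

$$\frac{V(r)-V(r')}\alpha=2\langle\Theta\bar r,\delta/\alpha\rangle\ge(1-12\varepsilon)q-(\sigma_0^2+3\varepsilon\Lambda^2)|x|^2. \tag{9}$$

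Next, $r'=\bar r-G\delta/2$ and $\lambda_jV(\bar r)\le q$. From $\lambda_j\le\varepsilon^2N$ and $|\delta|\le2\alpha|\bar r|$ we get $\lambda_jV(G\delta/2)\le\varepsilon^2\Lambda^2|\bar r|^2$. Hence

$$\lambda_jV(r')\le(1+\varepsilon)q+2\varepsilon\Lambda^2|\bar r|^2\le(1+3\varepsilon)q+2\varepsilon\Lambda^2|x|^2.$$

Together with (9), this gives

$$\big(1+(1-C\varepsilon)\alpha\lambda_j\big)V(r')\le V(r)+\alpha(1+C\varepsilon)\frac{\Lambda^2}{4\pi^2}|x|^2.$$

Since $|(P_j-P_{j-1})r|^2\le\lambda_jV(r)$, the argument of Theorem 3 yields

$$T_{j-1}\le\Big(1+(1+C\varepsilon)\frac{\Lambda^2}{4\pi^2}\Big)T_j\qquad(j>J).$$

For $j\le J$ we use $T_{j-1}\le(1+\Lambda^2)T_j$. Multiplying these inequalities proves the theorem. ∎

## 3 Proof of the Sharp Threshold for Convergence to Least Square Error

In this section we construct networks in which all but one of the positive eigenvalues multiply the error by a further factor. The eigenvalues are widely separated, so the components of the residual can be set one after another.

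The construction perturbs a network with $n\ge3$ identical activation vectors and normalized rate $\alpha'\in(0,\alpha)$. After rescaling, the first equation of (2) for an order $\pi$ reads $r=M_\pi\delta$, where $M_\pi=I/\alpha'+L_\pi$. Here $(L_\pi)_{st}=1$ if $t$ precedes $s$, and $(L_\pi)_{st}=0$ otherwise.

Put $\gamma'=1/\alpha'-1/2$, and let $\mathbf 1$ be the all-ones vector. The symmetric part of $M_\pi$ is $\gamma'I+\frac12\mathbf 1\mathbf 1^T$. Thus the compression of $M_\pi$ to $\mathbf 1^\perp$ has the form $\gamma'(I+S_\pi)$, with $S_\pi$ skew.

Number the samples by their position $q$ in the order. Summing a geometric series shows that $(e^{2\pi ilq/n})_q$, for $1\le l<n$, is an eigenvector of $S_\pi$ with eigenvalue $-i\cot(\pi l/n)/(2\gamma')$. Hence

$$\|S_\pi\|=\zeta:=\frac{\alpha'}{2-\alpha'}\cot\frac\pi n,\qquad S_\pi\mathbf c=\zeta\mathbf s,\qquad S_\pi\mathbf s=-\zeta\mathbf c. \tag{10}$$

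Here $\mathbf c$ and $\mathbf s$ have entries $\cos(2\pi q/n+\phi)$ and $\sin(2\pi q/n+\phi)$ at position $q$, for any fixed phase $\phi$.

Let $u_0,\dots,u_p$ be orthonormal vectors in $\mathbf 1^\perp$. Put $H_j=\operatorname{span}(\mathbf 1,u_j,\dots,u_p)$ and $H_{p+1}=\operatorname{span}(\mathbf 1)$. For a probability distribution $\nu$ on orders, let $W_\nu$ be the mean of $M_\pi^{-1}$. Its symmetric part is positive definite. Therefore $r+H_j$ contains exactly one vector whose image under $W_\nu$ is orthogonal to $H_j$. We denote this vector by $\Pi_{j,\nu}r$.

**Theorem 6.** *Let $t_0=1$ and $t_1,\dots,t_p\ge0$, and put $y_j=\sum_{i\le j}t_iu_i$. Suppose that for each $1\le j\le p$ there is a distribution $\nu_j$ with*

$$\langle u_j,\Pi_{j,\nu_j}y_{j-1}\rangle\ge t_j. \tag{11}$$

*Then $\rho(n,p+1,\alpha)\ge|y_p|^2$.*

*Proof.* For the uniform distribution, $W_\nu$ is a linear combination of $I$ and $\mathbf 1\mathbf 1^T$, so the left side of (11) is zero. By mixing $\nu_j$ with the uniform distribution and using continuity, we may assume equality in (11). Then $\Pi_{j,\nu_j}$ maps $y_{j-1}+H_j$ into $y_j+H_{j+1}$. Hence

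$$|\Pi_{p,\nu_p}\cdots\Pi_{1,\nu_1}u_0|\ge|y_p|. \tag{12}$$

Let $e_1,\dots,e_p$ be orthonormal vectors in $\mathbb R^{p+1}$ with coordinate sum zero. For $\xi=(\xi_1,\dots,\xi_p)$, consider the network

$$w_s=\frac{\mathbf 1}{p+1}+\frac1{\sqrt{p+1}}\sum_{j=1}^p\xi_ju_j(s)e_j,\qquad Y=u_0,\qquad\eta=(p+1)\alpha'.$$

For $\xi$ in a sufficiently small cube $[0,\bar\xi]^p$, the $w_s$ are probability vectors and the normalized rate is at most $\alpha$. Also $r^*=u_0$. After rescaling, the rate is $\alpha'$ and

$$G(\xi)=\mathbf 1\mathbf 1^T+\sum_{j=1}^p\xi_j^2u_ju_j^T.$$

A cycle multiplies the residual by $Q_\pi(\xi)=I-G(\xi)M_\pi(\xi)^{-1}$, where $M_\pi(\xi)$ is the matrix in the first equation of (2). Define $\Pi_j(\xi)$ in the same way as $\Pi_{j,\nu_j}$, using $M_\pi(\xi)$ and the same space $H_j$. It is continuous on the cube.

Let $\Phi(\xi,r)$ be the supremum of $|Q_{\pi_k}(\xi)\cdots Q_{\pi_1}(\xi)r|$ over all finite sequences of orders, including the empty one. This function is convex in $r$ and jointly lower semicontinuous. It does not increase when $r$ is multiplied by some $Q_\pi(\xi)$. By convexity, it does not increase under a mean of these matrices either.

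Let $\mathcal F_j$ be the part of the cube where $\xi_1=\dots=\xi_{j-1}=0$ and $\xi_j,\dots,\xi_p>0$. Put $\mathcal F_{p+1}=\{0\}$. For $\xi\in\mathcal F_j$ the range of $G(\xi)$ is $H_j$.

The linear part of a cycle is a strict contraction on the span of the $w_s$. Indeed, each factor $I-\eta w_sw_s^T$ shortens every vector not orthogonal to $w_s$ and fixes the others. The $\nu_j$-mean of the cycle maps is therefore a strict contraction there as well. For $\xi\in\mathcal F_j$ and $j\le p$, its iterates carry any residual $r$ to $\Pi_j(\xi)r$ in the limit. Thus

$$\Phi(\xi,r)\ge\Phi(\xi,\Pi_j(\xi)r)\qquad(\xi\in\mathcal F_j). \tag{13}$$

Put $\varphi_j(\xi)=\Phi(\xi,\Pi_j(\xi)\cdots\Pi_1(\xi)u_0)$. This function is lower semicontinuous, and $\mathcal F_{j+1}$ lies in the closure of $\mathcal F_j$. Together with (13), this gives

$$\sup_{\mathcal F_j}\varphi_j\ge\sup_{\mathcal F_{j+1}}\varphi_j\ge\sup_{\mathcal F_{j+1}}\varphi_{j+1}\qquad(j<p).$$

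Likewise, $\sup_{\mathcal F_p}\varphi_p\ge\varphi_p(0)\ge|y_p|$ by (12).

Given $0<b<|y_p|$, choose $\xi\in\mathcal F_1$ with $\varphi_1(\xi)>b$. Every residual $r$ of this network lies in $u_0+H_1$, so $\Pi_1(\xi)r=\Pi_1(\xi)u_0$. By (13), $\Phi(\xi,r)>b$. Thus, from any weights, finitely many suitably ordered cycles produce a residual of norm greater than $b$. Repeating this indefinitely gives $\limsup E(v_k)/E^*\ge b^2$. ∎

For small $\zeta$, the proof of Theorem 5 suggests how to choose the vectors. The coordinate pairs of $y_{j-1}/|y_{j-1}|$ and $u_j$ should be spread evenly around a circle. The next theorem arranges this for all $j$ at once.

**Theorem 7.** *For each sufficiently small $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $1\le p\le c_\varepsilon n$ and $\zeta\le\varepsilon$, then*

$$\rho(n,p+1,\alpha)\ge\big(1+(1-C\varepsilon)^2\zeta^2\big)^p.$$

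*Proof.* Fix $\chi\in(0,\pi/2)$, to be chosen at the end. No constant below depends on $\chi$. Let $\theta_0$ be uniform on the circle, let $\epsilon_1,\dots,\epsilon_p$ be fair signs, all independent, and put $\theta_j=\theta_{j-1}-\chi\epsilon_j$. The random vector

$$X=\big(1,\ \sqrt2\cos\theta_0,\ \sqrt2\epsilon_1\sin\theta_0,\ \dots,\ \sqrt2\epsilon_p\sin\theta_{p-1}\big)^T$$

satisfies $\mathbb EXX^T=I$.

Write $e_*,e_0,\dots,e_p$ for the coordinate vectors of $\mathbb R^{p+2}$. Define unit vectors $g_0=e_0$ and $g_j=g_{j-1}\cos\chi+e_j\sin\chi$. The addition formula gives $\langle X,g_j\rangle=\sqrt2\cos\theta_j$. Hence

$$\big(\langle X,g_{j-1}\rangle,\langle X,e_j\rangle\big)=\sqrt2(\cos\psi_j,\sin\psi_j),\qquad\psi_j=\epsilon_j\theta_{j-1},$$

and each $\psi_j$ is uniform on the circle.

Take $n$ independent copies $X_s$, and let $\Psi$ have rows $X_s^T/\sqrt n$. Let $z$ be one of the vectors $e_*,e_j,g_j$. Then $|\langle X,z\rangle|\le\sqrt2$. The vectors $F_s=X_s\langle X_s,z\rangle-z$ have mean zero, norm at most $C\sqrt p$, and covariance at most $2I$. Therefore

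$$|(\Psi^T\Psi-I)z|^2\le\frac{Cp}n+\frac1{n^2}\sum_{s\ne t}\langle F_s,F_t\rangle,$$

and the last term has mean zero and variance at most $Cp/n^2$. When $p/n$ is small enough, Chebyshev's inequality shows that

$$|(\Psi^T\Psi-I)z|\le\varepsilon\quad\text{for all these }z, \tag{14}$$

except with probability $Cp^2/(n^2\varepsilon^4)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] says that the empirical distribution function of $n$ independent observations differs somewhere from the true one by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Apply it to each $\psi_j\in[0,2\pi)$. If $c_\varepsilon$ is small enough, some outcome satisfies (14) and also has the following property: for all $j$ and $q$, the $q$th smallest observed value of $\psi_j$ is within $2\pi\varepsilon$ of $2\pi q/n$. Fix such an outcome.

Write $\Psi=U(\Psi^T\Psi)^{1/2}$, where $U$ has orthonormal columns. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$, Eq. (14) gives $|\Psi z-Uz|\le\varepsilon$. Note that $\Psi e_*=\mathbf 1/\sqrt n$. After composing $U$ with a plane rotation within $\varepsilon$ of the identity, we have $Ue_*=\mathbf 1/\sqrt n$ and $|\Psi z-Uz|\le2\varepsilon$.

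Put $u_j=Ue_j$ and $t_j=|y_{j-1}|\tan\chi$ for $j\ge1$, with $u_0=Ue_0$. Then $y_j=Ug_j/\cos^j\chi$.

Let $\nu_j$ be concentrated on the order that sorts the samples by $\psi_j$, and let $S$ be its skew matrix. The unit vectors $y_{j-1}/|y_{j-1}|$ and $u_j$ are within $C\varepsilon$ of $\sqrt{2/n}\,\mathbf c$ and $\sqrt{2/n}\,\mathbf s$, with phase zero. By (10),

$$\langle u_j,Sy_{j-1}\rangle\ge(1-C\varepsilon)\zeta|y_{j-1}|.$$

Up to a multiple of $\mathbf 1$, write $\Pi_{j,\nu_j}y_{j-1}=y_{j-1}+x$ with $x\in\operatorname{span}(u_j,\dots,u_p)$. By the definition of $\Pi_{j,\nu_j}$, the vector $(I+S)^{-1}(y_{j-1}+x)$ is orthogonal to this span. Moreover,

$$\|(I+S)^{-1}-I\|\le\zeta,\qquad\|(I+S)^{-1}-I+S\|\le\zeta^2.$$

Hence $|x|\le2\zeta|y_{j-1}|$, and

$$\langle u_j,x\rangle\ge\langle u_j,Sy_{j-1}\rangle-3\zeta^2|y_{j-1}|\ge(1-C\varepsilon)\zeta|y_{j-1}|.$$

Choose $\tan\chi=(1-C\varepsilon)\zeta$, with this last constant. Then (11) holds and $|y_p|^2=(1+\tan^2\chi)^p$. ∎

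For large $\zeta$ we use an exact construction.

**Theorem 8.** *If $p\ge1$ and $n\ge70p$ is a power of two, then $\rho(n,p+1,\alpha)\ge(\zeta/2)^{2p}$.*

*Proof.* Index the samples by the angles $\theta=(2q-1)\pi/n$, $1\le q\le n$. On this grid the functions $\cos f\theta$ and $\sin f\theta$, for integers $0<f<n/2$, are orthogonal to each other and to $\mathbf 1$. Each has squared norm $n/2$. For $0\le j\le p$, put

$$U_j=\begin{cases}\cos f_j\theta,\quad f_j=8j+1,&j\text{ even},\\ \sin f_j\theta,\quad f_j=8j+3,&j\text{ odd},\end{cases}\qquad u_j=\sqrt{2/n}\,U_j.$$

Fix $j\ge1$. Write $U_j=\sin\psi$, where $\psi=f_j\theta$ for odd $j$ and $\psi=f_j\theta+\pi/2$ for even $j$. Modulo $2\pi$, the angle $\psi$ runs once through the grid. If the samples are ordered by $\psi$, then $\mathbf s=U_j$ and $\mathbf c=\cos\psi$, with phase $-\pi/n$.

Pair the samples by $\psi\leftrightarrow\pi-\psi$. This pairing is $\theta\leftrightarrow\pi-\theta$ for odd $j$ and $\theta\leftrightarrow-\theta$ for even $j$. It preserves $U_j$ and changes the signs of $\cos\psi$ and $U_{j-1}$.

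Exchanging the positions of the two samples in a pair leaves $\mathbf s$ unchanged and reverses the sign of $\mathbf c$ on that pair. Since $|U_{j-1}\cos^2\psi|\le|\cos\psi|$, we can exchange the pairs with suitable probabilities so that $\mathbf c$ has mean

$$g=U_{j-1}\cos^2\psi=\tfrac12U_{j-1}\pm\tfrac12U_{j-1}\cos2f_j\theta.$$

Let $\nu_j$ be the resulting distribution on orders. The last term of $g$ has frequencies $2f_j\pm f_{j-1}$. These lie in $(0,n/2)$ and equal 5 or 7 modulo 8. That term is therefore orthogonal to $\mathbf 1,U_0,\dots,U_p$.

By (10),

$$M_\pi^T(\mathbf s-\zeta\mathbf c)=\gamma'(1+\zeta^2)\mathbf s+b\mathbf 1$$

for some scalar $b$. When written by positions, this identity does not depend on the order, so neither does $b$. Thus its right side is one fixed vector $z\in H_j$ for all orders in the support of $\nu_j$. Inverting and averaging gives $W_{\nu_j}^Tz=U_j-\zeta g$.

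For $r=\Pi_{j,\nu_j}y_{j-1}$ we have $\langle z,W_{\nu_j}r\rangle=0$. Consequently

$$\langle u_j,r\rangle=\frac\zeta2\langle u_{j-1},r\rangle=\frac\zeta2\,t_{j-1}.$$

Theorem 6 applies with $t_j=(\zeta/2)^j$. ∎

We can now prove the main theorem.

**Theorem 9.** *Let $0<\alpha<2$ and $\Lambda=2\alpha N/(2-\alpha)$. There are absolute constants $c_1,c_2\in(0,1)$ such that the following hold.*

*(1) For all $N$ and $d$, $\rho(N,d,\alpha)\le(1+\Lambda^2)^d$. If $2\le d\le c_1N$, then also*

$$\rho(N,d,\alpha)\ge(1+c_1\Lambda^2)^{d-1}.$$

*(2) For all $2\le d\le N$,*

$$c_2\,d\ln(1+\Lambda^2)\le\ln\rho(N,d,\alpha)\le d\ln(1+\Lambda^2).$$

*Hence, along any sequence of such parameters, $\rho\to1$ if and only if $\alpha N\sqrt d\to0$.*

*(3) If $d\to\infty$, $d/N\to0$ and $\alpha N\to0$, then*

$$\ln\rho(N,d,\alpha)=(1+o(1))\frac{\alpha^2N^2d}{4\pi^2}.$$

*In particular, if also $\alpha N\sqrt d\to t<\infty$, then $\rho\to\exp\big(t^2/(4\pi^2)\big)$.*

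*Proof.* (1) The upper bound follows from Theorem 3 and Remark 2. For the lower bound put $p=d-1$.

First let $n$ be the power of two in $(N/2,N]$. With $\alpha'$ close to $\alpha$ we have $\zeta\ge c\Lambda$. If $\Lambda$ exceeds a suitable absolute constant $\Lambda_0$, then $\zeta\ge4$, so $(\zeta/2)^2\ge1+\zeta^2/8$. Theorem 8 gives the claim.

If $\Lambda\le\Lambda_0$, take $n=N$ and fix $\varepsilon$ in Theorem 7 with $C\varepsilon\le1/2$. Choose $\alpha'<\alpha$ so that $c\Lambda\le\zeta\le\varepsilon$. Theorem 7 gives the claim.

(2) If $N\ge2/c_1$, apply (1) with rank $\min\{d,\lfloor c_1N\rfloor\}$ and use $\ln(1+c_1x)\ge c_1\ln(1+x)$.

If $N<2/c_1$, take one cell, two samples with targets $1$ and $-1$ in this fixed order, and $\eta=\alpha$. The weight at the ends of cycles tends to $-\alpha/(2-\alpha)$. Thus $\rho\ge1+\Lambda^2/(4N^2)$, which suffices because $N$ and $d$ are bounded.

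Finally, $d\ln(1+\Lambda^2)\to0$ is equivalent to $\alpha N\sqrt d\to0$.

(3) Here $\Lambda\sim\alpha N$. Fix a small $\varepsilon$. Theorem 5 eventually applies, and its term $\Lambda^2/\varepsilon^2$ is $o(d\Lambda^2)$. Theorem 7 eventually applies with $n=N$, $p=d-1$ and $\alpha'=(1-\varepsilon)\alpha$. For these values, $\zeta\sim(1-\varepsilon)\alpha N/(2\pi)\to0$.

The upper and lower limits of $4\pi^2\ln\rho/(\alpha^2N^2d)$ therefore lie within $C\varepsilon$ of 1. Letting $\varepsilon\to0$ completes the proof. ∎

**Remark 5.** The factor $\sqrt d$ is caused by changing the order. With a fixed order and a constant rate, $r_k$ converges, and (3) with $j=d$ gives $\lim E(v_k)\le(1+\sigma^2)E^*$. For changing orders, summing (3) gives the same bound for the long-run average of $E(v_k)$. The larger errors of Theorem 9 therefore occur as recurring peaks.

## 4 Conclusion

The convergence theorem of Wang, Baldwin and Martin remains true for every rank and for orders that change arbitrarily between cycles. It holds uniformly in the conditioning of the network. For $2\le d\le N$ and a constant rate, the worst limiting error approaches the least square error in ratio exactly when $\alpha N\sqrt d\to0$. For $1\ll d\ll N$, the transition follows the curve $\exp(t^2/(4\pi^2))$.

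The examples that prove sharpness use strongly overlapping membership functions and specially chosen orders, and particular networks may behave much better. We have not determined the exact constant when $d$ is comparable to $N$, or when $\alpha N$ tends to a positive finite limit. In those ranges Theorem 9 gives $\ln\rho$ up to an absolute factor.
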